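# A Separation Principle for Particle-based Stochastic Optimisation, and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the optimiser and the sampler of a single-loop particle method can be chosen independently. Let the loss gradient be $\nabla\ell(\theta)=\mathbb E_{\pi_\theta}[F(\theta,X)]$, and let $\pi_\theta$ have Fisher information of rank at least two. Under smoothness and tail conditions, an independent choice is possible if and only if $F=\nabla\ell-\beta\nabla_\theta\log\pi_\theta$ for a constant $\beta\ge0$. This case includes maximum marginal likelihood estimation. In it, gradient descent, heavy ball and Adam reach stationarity error $O(1/K+1/N)$ with $K$ iterations and $N$ particles, on non-convex losses and at a step size that does not depend on the sampler. For every other estimator, including the one used to train energy-based models, the largest safe step size of gradient descent is of exact order $1/\tau$, where $\tau$ is the relaxation time of the sampler.

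## 1 Introduction

Latent-variable models, energy-based models (EBMs) and fine-tuning objectives all lead to gradients that are expectations under a parameter-dependent law $\pi_\theta$. A single-loop method keeps $N$ particles, moves each by one step of a sampler for the current $\pi_\theta$, and passes the resulting gradient estimate to an optimiser. Examples are persistent contrastive divergence (PCD; Tieleman, 2008), particle gradient descent (PGD; Kuntz et al., 2023) and implicit diffusion (Marion et al., 2025).

Zhang and Akyildiz (2026) proposed treating the optimiser and the sampler as interchangeable parts. Their guarantees require the pair to be jointly contractive, and their Appendix B.1 exhibits a stable optimiser and a stable sampler that are unstable together. The classical alternative is to make the step size small relative to the mixing rate of the sampler, which is seldom known. Either way, the two parts must be tuned together. We ask for which problems this is unnecessary, and obtain the following answer.

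**(C1)** We prove a non-asymptotic bound for the discrete-time, finite-particle algorithm, with no convexity and no continuity of the sampler in $\theta$. For gradients of *Fisher type*, such as those of maximum marginal likelihood estimation (MMLE), no hypothesis links the optimiser to the sampler.

**(C2)** We prove the converse. Every other estimator with Fisher information of rank at least two can be trapped on a cycle by a reversible, uniformly ergodic sampler and a smooth penalty. With momentum, the penalised loss can be strongly convex. The failure occurs at step sizes of order $1/\tau$, which matches the sufficient condition in (C1).

**(C3)** We verify the hypotheses for gradient descent, heavy ball and Adam, and for exact and unadjusted samplers.

Section 2 gives background and Section 3 defines the algorithms. Section 4 states the main theorems, and Section 5 applies them. Proofs are in the appendices.

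### 1.1 Notation

Parameters lie in $\mathbb R^d$. Particles lie in a standard Borel space $\mathsf X$ with a $\sigma$-finite measure $\mathrm dx$. We write $\nu(u)=\int u\,\mathrm d\nu$, and $\bar u(\theta,\mathbf x)=N^{-1}\sum_iu(\theta,x^i)$ for $\mathbf x\in\mathsf X^N$. Relative entropy is $\mathrm{KL}$ and differential entropy is $\mathrm{Ent}$. All functions and kernels are jointly measurable.

## 2 Background

### 2.1 Intractable Gradients of Fisher Type

Let $\pi_\theta(x)>0$ be probability densities and suppose $\nabla\ell(\theta)=\pi_\theta(F(\theta,\cdot))$. Define the fluctuation and the negative score by

$$f(\theta,x)=F(\theta,x)-\nabla\ell(\theta),\qquad s(\theta,x)=-\nabla_\theta\log\pi_\theta(x).$$

The Fisher information is $\mathcal I(\theta)=\pi_\theta(ss^\top)$.

Adding a penalty to $\ell$ adds its gradient to $F$ and leaves $(\pi,f)$ unchanged. We therefore call $(\pi,f)$ the *estimator*, and use it with any loss $\ell$ through $F=\nabla\ell+f$. The estimator is of **Fisher type** if there is a constant $\beta\ge0$ such that, for every $\theta$,

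$$f(\theta,\cdot)=\beta\,s(\theta,\cdot)\quad\text{almost everywhere.}\tag{1}$$

### 2.2 Related Work

Stochastic approximation with controlled Markov noise is usually analysed through small or decreasing steps (Atchadé et al., 2017; De Bortoli et al., 2021). The non-convex bound of Karimi et al. (2019, Theorem 2) limits the step size in terms of the size and Lipschitz constant of the solution of the sampler's Poisson equation. Andrieu and Vihola (2014) allow non-smooth kernels by making updates increasingly rare. Godichon-Baggioni et al. (2026) treat adaptive optimisers using multilevel estimators. The lower bounds of Even (2023) concern a chain that does not depend on $\theta$.

For MMLE, Neal and Hinton (1998) observed that partial parameter and inference updates decrease a common free energy. Caprio et al. (2025) and Lim et al. (2024) use it to prove mean-field convergence of PGD and its momentum variant. Their particle results need, respectively, strong log-concavity and a finite horizon. Sharrock and Akyildiz (2026) reduce the sampler's lag by transporting particles with the parameter, which lies outside the class studied here. Particular unstable systems appear in Zhang and Akyildiz (2026) and, for mean-field games, in Mourrat and Pillaud-Vivien (2026). We know of no earlier characterisation of the estimators for which such failures occur.

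Our proofs draw on several existing ideas. Storage functions are due to Willems (1972). That stability under all couplings forces passivity is familiar in control (Colgate and Hogan, 1988), and Lenard (1978) derived the Gibbs form from the impossibility of extracting work. Banerjee et al. (2025) track the entropy of a joint particle law to analyse Stein variational gradient descent. Our volume term is an instance of the erasure cost of Landauer (1961). Circular heavy-ball cycles are due to Goujaud et al. (2023), and we build losses by the conjugate interpolation of Taylor et al. (2017).

## 3 Single-Loop Particle Optimisation

### 3.1 A general algorithm

An optimiser has a state $\vartheta=(\theta,m)\in\mathbb R^d\times\mathsf M$, with $\mathsf M\subseteq\mathbb R^{d_m}$ open and $d_m\ge0$, and an update map $\Phi$. A sampler is a family of Markov kernels $P_\theta$ on $\mathsf X$. One iteration is

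$$X^i_{k+1}\sim P_{\theta_k}(X^i_k,\cdot),\qquad g_k=\bar F(\theta_k,\mathbf X_{k+1}),\qquad\vartheta_{k+1}=\Phi(\vartheta_k,g_k),\tag{2}$$

where the $N$ moves are conditionally independent. This is a discrete-time counterpart of the particle system of Zhang and Akyildiz (2026). Auxiliary sampler variables may be included in $x$. If their conditional law does not depend on $\theta$, they change neither $f$ nor $s$.

### 3.2 Existing problems as special cases

**MMLE.** Here $\pi_\theta=p_\theta(\cdot\mid y)$ and $F=-\nabla_\theta\log p_\theta(x,y)$. Thus $f=s$, and (1) holds with $\beta=1$.

**EBM training.** Here $\pi_\theta\propto e^{-E(\theta,\cdot)}$ and $F$ is a data term minus $\nabla_\theta E(\theta,x)$. Thus $f=-s$, and (1) fails unless $s=0$.

**The example of Zhang and Akyildiz.** Here $\pi_\theta=\mathcal N(\theta,a^{-1}I_2)$ and $F=x$. Thus $f=-s/a$, and (1) again fails.

## 4 Analysis

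For an $\mathbb R^d$-valued function $u(\theta,x)$, let $[u]$ be the least $\sigma\ge0$ with the following property. For each $\theta$ there is $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\sigma^2$ and

$$\pi_\theta\big(e^{\langle z,u(\theta,\cdot)\rangle}\big)\le e^{z^\top\Sigma z/2}\qquad\text{for all }z\in\mathbb R^d.$$

If $[u]<\infty$ then $u$ is centred. Every bounded centred $u$ has $[u]<\infty$.

**A1 (Problem).** *The loss is bounded below. The maps $\nabla\ell$, $f(\cdot,x)$ and $s(\cdot,x)$ are Lipschitz, with constants $L_\ell,L_f,L_s$ independent of $x$. Moreover $[f],[s]<\infty$.*

**A2 (Sampler).** *There are $\tau\ge1$ and $\varepsilon\ge0$ such that one of the following holds.*

*(i) For all $\theta$ and $\nu$, $\ \mathrm{KL}(\nu P_\theta\|\pi_\theta)\le(1-1/\tau)\,\mathrm{KL}(\nu\|\pi_\theta)+\varepsilon$.*

*(ii) The functions $f,s$ are bounded, $\varepsilon=0$, $\pi_\theta P_\theta=\pi_\theta$, and $\operatorname{Var}_{\pi_\theta}(P_\theta u)\le(1-1/\tau)\operatorname{Var}_{\pi_\theta}(u)$ for all $\theta$ and $u\in L^2(\pi_\theta)$. In this case $[u]$ denotes $\sup\|u\|$.*

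We call $\tau$ the relaxation time, and call the sampler *exact* if $\varepsilon=0$. Neither reversibility nor continuity in $\theta$ is assumed.

**A3 (Optimiser).** *There are $\alpha,\gamma>0$, $\Lambda\ge0$, $\zeta\in(0,\infty]$ and $S:\mathsf M\to[0,\infty)$, with $\int e^{-cS}\mathrm dm<\infty$ for all $c>0$, such that the following hold. Put $\omega(g)=\|g\|^2/(1+\|g\|/\zeta)$.*

*(i) For all $\vartheta$ and $g$, the update $(\theta^+,m^+)=\Phi(\vartheta,g)$ satisfies*

$$S(m^+)-S(m)+\langle g,\theta^+-\theta\rangle\le-\gamma\|\theta^+-\theta\|^2-\alpha\,\omega(g).\tag{3}$$

*(ii) For all $N$ and $\mathbf x$, the map $T_{\mathbf x}(\vartheta)=\Phi(\vartheta,\bar F(\theta,\mathbf x))$ satisfies $\mathrm{Leb}(T_{\mathbf x}^{-1}E)\le e^\Lambda\,\mathrm{Leb}(E)$ for all Borel sets $E$.*

The optimiser thus dissipates energy, with friction $\gamma$, and contracts volume at a bounded rate. In the examples of Section 5, $\gamma$ is inversely proportional to the step size.

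**A4 (Initialisation).** *The state $\vartheta_0$ has a density with finite entropy, and $\mathbb E[\|\theta_0\|^2+S(m_0)]<\infty$. The particles are i.i.d. with law $\nu_0$, independent of $\vartheta_0$, and $\mathbb E\,\mathrm{KL}(\nu_0\|\pi_{\theta_0})<\infty$. These laws do not depend on $N$.*

We measure stationarity by

$$\mathcal R_{N,K}=\frac1K\sum_{k=0}^{K-1}\mathbb E\,\omega\big(\nabla\ell(\theta_k)\big).$$

For gradient descent and heavy ball, $\omega(g)=\|g\|^2$.

**Theorem 1 (Finite-particle bound).** *Suppose A1–A4 hold. Let $\beta>0$, let $L$ be a Lipschitz constant of $\nabla\ell+\beta s(\cdot,x)$ for all $x$, and suppose*

$$\gamma\ge\max\Big\{L,\ \frac{16\,\tau\,[f-\beta s]^2}{\beta}\Big\}.\tag{4}$$

*Then, for all $N,K\ge1$,*

$$\mathcal R_{N,K}\le\max\Big\{\frac2\alpha,\frac{32\,\tau[f]^2}\beta\Big\}\left(\frac{\mathcal E_0}K+\frac{\beta(\Lambda+1/\tau)}N+\frac{c_0+\beta d\log K}{NK}+2\beta\varepsilon\right),$$

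*where*

$$\mathcal E_0=\mathbb E\big[\ell(\theta_0)-\inf\ell+S(m_0)+\beta\,\mathrm{KL}(\nu_0\|\pi_{\theta_0})\big],$$

$$c_0=\tfrac\gamma4\mathbb E\|\theta_0\|^2+\beta\log\mathcal Z-\beta\,\mathrm{Ent}(\vartheta_0),\qquad\mathcal Z=(8\pi\beta/\gamma)^{d/2}\int e^{-S/\beta}\mathrm dm.$$

See Appendix A.1 for the proof. If $f=\beta s$, then (4) reads $\gamma\ge L$ and does not involve the sampler. A slow sampler then delays convergence but cannot prevent it. For other estimators, (4) asks for a step size of order $1/\tau$. The next theorem shows that this restriction is necessary.

**Theorem 2 (Converse).** *Let $(\pi,f)$ satisfy the conditions on $f$ and $s$ in A1. Suppose $\mathcal I$ has rank at least two on a connected open set $O$, and that no constant $\beta\ge0$ satisfies (1) for all $\theta\in O$.*

*Then there is a constant $C$ such that, for every sufficiently large $\tau$, there are a step size $h\in[1/(C\tau),C/\tau]$ and an exact sampler with relaxation time $\tau$ having the following properties. The sampler is reversible, is Lipschitz in $\theta$ in total variation, and satisfies $P_\theta(x,\cdot)\ge\pi_\theta/\tau$. Moreover:*

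*(i) For some loss that is bounded below with $C$-Lipschitz gradient, and some initialisation satisfying A4, gradient descent with step size $h$ has*

$$\liminf_{N\to\infty}\ \min_{\tau\le K\le N^n}\mathcal R_{N,K}\ge1/C\qquad\text{for every }n\ge1.\tag{5}$$

*(ii) The same holds for heavy ball with step size $h$, some momentum $\mu_1\in(0,1)$, and some $1$-strongly convex loss with $C$-Lipschitz gradient.*

The two optimisers are written out in Section 5. In the proof, given in Appendix A.2, the iterates follow a fixed circle for longer than any power of $N$. The lag of the particles supplies the energy that the optimiser loses to friction.

Say that an algorithm *converges* if $\mathcal R_{N,K}\to0$ as $\min(N,K)\to\infty$, for every initialisation satisfying A4. Call a loss *$M$-smooth* if it is bounded below with $M$-Lipschitz gradient.

**Theorem 3 (Separation principle).** *Let $(\pi,f)$ satisfy the conditions on $f$ and $s$ in A1, with $\operatorname{rank}\mathcal I\ge2$ everywhere. The following are equivalent.*

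*(a) The estimator is of Fisher type.*

*(b) For each $M$ there is $\gamma_0$ such that (2) converges for every $M$-smooth loss, every exact sampler, and every optimiser satisfying A3 with $\gamma\ge\gamma_0$.*

*(c) Statement (b) holds for gradient descent and reversible samplers.*

*(d) Statement (b) holds for heavy ball, reversible samplers and strongly convex losses.*

*Let $h_\star(\tau,M)$ be the supremum of all $h_0$ such that gradient descent converges for every $h\le h_0$, every $M$-smooth loss and every exact sampler with relaxation time $\tau$. If (a) holds, then $\inf_\tau h_\star(\tau,M)>0$. Otherwise, for every sufficiently large $M$,*

$$h_\star(\tau,M)\asymp1/\tau\qquad\text{as }\tau\to\infty.$$

The proof is in Appendix A.3.

**Remark 1.** Some condition on $\mathcal I$ is needed for the converse. If $\pi_\theta$ does not depend on $\theta$, then $s=0$. For any $f$ and any $\gamma\ge L_\ell$, condition (4) then holds with $\beta$ large. ⋄

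## 5 Consequences for Algorithms

We consider three optimisers, with $h>0$ and $\mu_1,\mu_2\in(0,1)$.

- *Gradient descent:* $\theta^+=\theta-hg$.
- *Heavy ball:* $m^+=\mu_1m+(1-\mu_1)g$ and $\theta^+=\theta-hm^+$.
- *Adam* (Kingma and Ba, 2015), without bias correction: $m^+$ as above, $v^+=\mu_2v+(1-\mu_2)g^2$ and $\theta^+=\theta-hm^+/(\sqrt{v^+}+\zeta)$, coordinatewise. The auxiliary state is $(m,v)\in\mathbb R^d\times(0,\infty)^d$, and $0<\zeta<\infty$.

**Proposition 1.** *Let $F(\cdot,x)$ be $L_F$-Lipschitz and put $\varkappa=\mu_1^2/\sqrt{\mu_2}$. Then A3 holds with the following constants, where $\zeta=\infty$ in the first two rows.*

| Optimiser | Condition | $\gamma$ | $\alpha$ | $\Lambda$ |
|---|---|---|---|---|
| Gradient descent | $hL_F\le\frac12$ | $\frac1{2h}$ | $\frac h2$ | $2dhL_F$ |
| Heavy ball | none | $\frac{1+\mu_1}{2h}$ | $\frac{h(1-\mu_1)}2$ | $d\log\frac1{\mu_1}$ |
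| Adam | $\varkappa<1$ | $\frac{\zeta(1-\varkappa)}{2h(1-\mu_1)}$ | $\frac{h(1-\mu_1)}{6\zeta}$ | $d\log\frac1{\mu_1\mu_2}$ |

The proof is in Appendix B. The usual values $\mu_1=0.9$ and $\mu_2=0.999$ satisfy $\varkappa<1$.

### 5.1 MMLE with an Arbitrary Sampler

Taking $\beta=1$ in Theorem 1 gives the following.

**Corollary 1.** *Consider an MMLE problem satisfying A1, with $\nabla_\theta\log p_\theta(x,y)$ being $L$-Lipschitz in $\theta$. Use gradient descent or heavy ball with $h\le1/(2L)$, or Adam with $0<h\le\zeta(1-\varkappa)/(2L(1-\mu_1))$. Under A4, there is a constant $C$ such that every sampler satisfying A2 gives*

$$\mathcal R_{N,K}\le C\tau\Big(\frac1K+\frac1N+\varepsilon\Big)\qquad\text{for all }N,K\ge1.$$

For bounded scores, A2(ii) covers every lazy reversible chain with spectral gap at least $1/\tau$, such as a Metropolis–Hastings or Gibbs chain. The posterior may be multimodal or discrete.

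The unadjusted Langevin kernel with step $\eta$ is covered by Vempala and Wibisono (2019, Lemma 3). If $\pi_\theta$ satisfies a log-Sobolev inequality with constant $\rho$, $\nabla_x\log\pi_\theta$ is $L_x$-Lipschitz and $\eta\le\rho/(4L_x^2)$, that lemma gives

$$\mathrm{KL}(\nu P_\theta\|\pi_\theta)\le e^{-\rho\eta}\,\mathrm{KL}(\nu\|\pi_\theta)+6\eta^2d_xL_x^2.$$

When these constants are uniform in $\theta$, this is A2(i) with $\tau\varepsilon=O(\eta d_x)$.

### 5.2 EBMs and Control Variates

Theorem 2 applies to every EBM that satisfies A1 and has Fisher information of rank at least two on some open set. For PCD and its heavy-ball version, no sampler-independent step size therefore works for all penalties of a given, sufficiently large smoothness constant.

The same conclusion holds for MMLE after adding a control variate to $F$, provided A1 and the rank condition still hold and the control variate is not a constant multiple of the score. Such a change keeps the estimator unbiased at equilibrium, but loses the guarantee of Corollary 1.

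## 6 Conclusion

Under the stated regularity and rank conditions, the optimiser and sampler of a single-loop method can be chosen independently exactly for estimators of Fisher type. For these, one finite-particle bound covers momentum and adaptive optimisers with general samplers. For all others, time-scale separation is necessary in the worst case, and its order is $1/\tau$.

### 6.1 Limitations and Future Work

Theorem 1 controls averaged stationarity, not the last iterate. It requires the whole optimiser state to have an initial density, although the scale of that randomisation enters only through $\mathrm{Ent}(\vartheta_0)/(NK)$. Assumption A2 concerns a single step, so it gives poor constants for kinetic samplers run for a very short time between updates. The converse is a worst-case statement over samplers and penalties, and does not say that a given implementation fails. Fisher information of rank one is not classified here.

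# Appendix

## A Proofs of main results

### A.1 Proof of Theorem 1

We first show that the entropy dissipated by the sampler controls particle averages, even when the particles are dependent.

**Lemma A.1.** *Fix $\theta$ and write $\pi=\pi_\theta$, $P=P_\theta$. Let $q$ be a law on $\mathsf X^N$ with $J=\mathrm{KL}(q\|\pi^{\otimes N})<\infty$. Put $q'=qP^{\otimes N}$, $J'=\mathrm{KL}(q'\|\pi^{\otimes N})$ and*

$$D=\frac{J-J'}N+2\varepsilon+\frac1{N\tau}.$$

*Then $D\ge0$, and $q'(\|\bar u\|^2)\le8\tau[u]^2D$ for every linear combination $u$ of $f$ and $s$.*

*Proof.* Draw $\mathbf X\sim q$ and then $Y^i\sim P(X^i,\cdot)$ independently. Let $\nu_i$ be the law of $X^i$ given $X^{<i}$. Given $(X^{<i},Y^{<i})$, the law of $Y^i$ is $\nu_iP$. The chain rule and convexity give

$$J=\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|\pi),\qquad J'\le\sum_i\mathbb E\,\mathrm{KL}(\nu_iP\|\pi).\tag{6}$$

*Case A2(i).* By (6), $J'\le(1-1/\tau)J+N\varepsilon$. In particular $J-J'\ge-N\varepsilon$, and

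$$J'/\tau\le(1-1/\tau)(J-J')+N\varepsilon\le J-J'+2N\varepsilon.$$

Hence $J'+1\le N\tau D$. We may assume $[u]>0$. Using $e^{\|z\|^2/2}=\mathbb Ee^{\langle\xi,z\rangle}$ for a standard Gaussian $\xi$,

$$\pi^{\otimes N}\Big(e^{N\|\bar u\|^2/(4[u]^2)}\Big)\le\det\Big(I-\frac{\Sigma}{2[u]^2}\Big)^{-1/2}\le\sqrt2.$$

The Donsker–Varadhan inequality gives $q'(\|\bar u\|^2)\le4[u]^2(J'+1)/N\le4\tau[u]^2D$.

*Case A2(ii).* We use a standard entropy estimate (cf. Miclo, 1997). Let $\nu=\varrho\pi$ have finite relative entropy, let $(X,Y)\sim\pi\otimes P$, and put $\varrho'(Y)=\mathbb E[\varrho(X)\mid Y]$. Relative entropy dominates squared Hellinger distance, so

$$\begin{aligned}\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)&=\mathbb E\Big[\varrho(X)\log\frac{\varrho(X)}{\varrho'(Y)}\Big]\ge\mathbb E\Big(\sqrt{\varrho(X)}-\sqrt{\varrho'(Y)}\Big)^2\\&\ge\mathbb E\operatorname{Var}\big(\sqrt{\varrho(X)}\mid Y\big)\ge\operatorname{Var}_\pi(\sqrt\varrho)/\tau.\end{aligned}$$

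The last step holds because $P$ and its adjoint have the same norm on centred functions. Cauchy–Schwarz gives $(\pi|\varrho-1|)^2\le4\operatorname{Var}_\pi(\sqrt\varrho)$. Therefore

$$\|\nu P(u)\|^2\le4\tau[u]^2\big(\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)\big).$$

The variables $u(Y^i)-\nu_iP(u)$ are martingale differences with second moments at most $[u]^2$. By (6), $J\ge J'$ and

$$q'(\|\bar u\|^2)\le\frac{2[u]^2}N+\frac2N\sum_i\mathbb E\|\nu_iP(u)\|^2\le\frac{2[u]^2}N+8\tau[u]^2\frac{J-J'}N\le8\tau[u]^2D.\qquad\square$$

**The joint entropy.** For a pair $(\vartheta,\mathbf X)$ with density $p$ and $\mathbb E[\|\theta\|^2+S(m)]<\infty$, define

$$\mathcal H(\vartheta,\mathbf X)=\mathbb E\log\frac{p(\vartheta,\mathbf X)}{\pi_\theta^{\otimes N}(\mathbf X)}=-\mathrm{Ent}(\vartheta)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf X\mid\vartheta)\,\|\,\pi_\theta^{\otimes N}\big).$$

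Compare the law of $\vartheta$ with the density proportional to $\exp(-[S(m)+\gamma\|\theta\|^2/(8K)]/\beta)$, whose normalising constant is $\mathcal ZK^{d/2}$. Non-negativity of relative entropy gives

$$\beta\mathcal H(\vartheta,\mathbf X)\ge-\beta\,\mathrm{Ent}(\vartheta)\ge-\mathbb E\Big[S(m)+\frac{\gamma\|\theta\|^2}{8K}\Big]-\beta\log(\mathcal ZK^{d/2}).\tag{7}$$

Thus $\mathcal H$ is well defined in $(-\infty,\infty]$. Our Lyapunov function is

$$\mathcal V_k=\mathbb E[\ell(\theta_k)+S(m_k)]+\frac\beta N\mathcal H(\vartheta_k,\mathbf X_k).$$

Assume inductively that $\mathbb E[\|\theta_k\|^2+S(m_k)]$ and $\mathcal H(\vartheta_k,\mathbf X_k)$ are finite. This holds at $k=0$ by A4.

**The sampling step.** Apply Lemma A.1 conditionally on $\vartheta_k$, and let $D_k\ge0$ be the expectation of the resulting $D$. Then $D_k<\infty$ and

$$\frac1N\mathcal H(\vartheta_k,\mathbf X_{k+1})=\frac1N\mathcal H(\vartheta_k,\mathbf X_k)-D_k+2\varepsilon+\frac1{N\tau},\tag{8}$$

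$$\mathbb E\|\bar u(\theta_k,\mathbf X_{k+1})\|^2\le8\tau[u]^2D_k.\tag{9}$$

In particular $g_k$ is square integrable. By (3), so is $\Delta_k=\theta_{k+1}-\theta_k$, and $S(m_{k+1})$ is integrable.

**The optimiser step.** Let $p$ and $p'$ be the densities of $(\vartheta_k,\mathbf X_{k+1})$ and $(\vartheta_{k+1},\mathbf X_{k+1})$. The latter exists by A3(ii), which also gives

$$\mathbb E\,\frac{p'(\vartheta_{k+1},\mathbf X_{k+1})}{p(\vartheta_k,\mathbf X_{k+1})}\le\iint p'(T_{\mathbf x}\vartheta,\mathbf x)\,\mathrm d\vartheta\,\mathrm d\mathbf x\le e^\Lambda.$$

By Jensen's inequality,

$$\mathcal H(\vartheta_{k+1},\mathbf X_{k+1})\le\mathcal H(\vartheta_k,\mathbf X_{k+1})+\Lambda+\sum_i\mathbb E\log\frac{\pi_{\theta_k}(X^i_{k+1})}{\pi_{\theta_{k+1}}(X^i_{k+1})}.\tag{10}$$

The sum of log-ratios is integrable, by (9) with $u=s$ and the Lipschitz property of $s$. This closes the induction.

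**Descent.** Put $U=\ell-\beta\log\pi_\theta$ and $R=f-\beta s$. Then $\nabla_\theta U=F-R$ is $L$-Lipschitz. Write $\bar R_k=\bar R(\theta_k,\mathbf X_{k+1})$. By (3) and $\gamma\ge L$,

$$\begin{aligned}&\bar U(\theta_{k+1},\mathbf X_{k+1})-\bar U(\theta_k,\mathbf X_{k+1})+S(m_{k+1})-S(m_k)\\&\qquad\le-\langle\bar R_k,\Delta_k\rangle-\tfrac\gamma2\|\Delta_k\|^2-\alpha\omega(g_k)\le\tfrac1\gamma\|\bar R_k\|^2-\tfrac\gamma4\|\Delta_k\|^2-\alpha\omega(g_k).\end{aligned}$$

By (9) and (4), $\mathbb E\|\bar R_k\|^2/\gamma\le\beta D_k/2$. Combining this with (8) and (10),

$$\mathcal V_{k+1}+\frac\gamma4\mathbb E\|\Delta_k\|^2+\alpha\,\mathbb E\omega(g_k)+\frac\beta2D_k\le\mathcal V_k+\frac{\beta(\Lambda+1/\tau)}N+2\beta\varepsilon.\tag{11}$$

Now $\mathcal V_0=\inf\ell+\mathcal E_0-\beta\,\mathrm{Ent}(\vartheta_0)/N$ and $\|\theta_K\|^2\le2\|\theta_0\|^2+2K\sum_{k<K}\|\Delta_k\|^2$. Applying (7) at time $K$ gives

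$$\mathcal V_0-\mathcal V_K-\frac\gamma4\sum_{k<K}\mathbb E\|\Delta_k\|^2\le\mathcal E_0+\frac{c_0+\beta d\log K}N.\tag{12}$$

Finally, $t\mapsto t/\sqrt{1+t/\zeta}$ is increasing and subadditive. Hence $\omega(\nabla\ell(\theta_k))\le2\omega(g_k)+2\|\bar f(\theta_k,\mathbf X_{k+1})\|^2$, and (9) yields

$$\mathbb E\,\omega(\nabla\ell(\theta_k))\le\max\Big\{\frac2\alpha,\frac{32\tau[f]^2}\beta\Big\}\Big(\alpha\,\mathbb E\omega(g_k)+\frac\beta2D_k\Big).$$

Summing over $k<K$ and using (11) and (12) proves the theorem. $\square$

### A.2 Proof of Theorem 2

We find a cycle on which the estimator supplies energy, and realise it with a sampler. We then construct losses that make the cycle an orbit, and show that the particle system stays near it.

Put $w(x)=1+\|f(0,x)\|+\|s(0,x)\|$. For $\theta,\theta'$ in a fixed ball, A1 and the identity $\nabla_\theta\pi_\theta=-s\pi_\theta$ give, for every $j\ge0$,

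$$\|f\|+\|s\|\le Cw,\qquad\pi_\theta(w^j)\le C_j,\qquad\int w^j|\pi_\theta-\pi_{\theta'}|\,\mathrm dx\le C_j\|\theta-\theta'\|.\tag{13}$$

A *block* is either the empty set or a set $B$ of positive measure on which $w$ is bounded. The kernel $Q_\theta^B$ redraws points of $B$ from $\pi_\theta(\cdot\mid B)$ and fixes all other points. It is $\pi_\theta$-reversible and idempotent. For nonempty $B$, Taylor expansion of $\log\pi_\theta$ gives, uniformly over functions with $|u|\le1$ on $B$,

$$\pi_{\theta'}(u\mid B)-\pi_\theta(u\mid B)=-\operatorname{Cov}_{\pi_\theta(\cdot\mid B)}\big(u,\langle s(\theta,\cdot),\theta'-\theta\rangle\big)+O(\|\theta'-\theta\|^2).\tag{14}$$

A *circle* is a curve $c(t)=o+r(e_1\cos2\pi t+e_2\sin2\pi t)$ in $O$, with $r>0$ and $e_1,e_2$ orthonormal. Given a circle and a block, set $\rho_1=\pi_{c(0)}$, $\rho_2=\rho_1Q^B_{c(1/2)}$ and

$$W(c,B)=-\int_0^{1/2}\big\langle\rho_1(f(c(t),\cdot)),\dot c(t)\big\rangle\,\mathrm dt-\int_{1/2}^1\big\langle\rho_2(f(c(t),\cdot)),\dot c(t)\big\rangle\,\mathrm dt.$$

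This is the energy delivered to the optimiser in one turn, if the particles are fully resampled at $c(0)$, resampled within $B$ at $c(1/2)$, and otherwise left still.

#### A.2.1 A cycle that supplies energy

**Lemma A.2.** *Suppose $\operatorname{rank}\mathcal I\ge2$ on $O$, and $W(c,B)\le0$ for all circles and blocks. Then (1) holds on $O$ for a constant $\beta\ge0$.*

*Proof. Step 1: covariances.* Taking $B=\emptyset$ and both orientations of a circle gives

$$\int_0^1\big\langle\pi_{c(0)}(f(c(t),\cdot)),\dot c(t)\big\rangle\,\mathrm dt=0.\tag{15}$$

Hence $W(c,B)=-(\rho_2-\rho_1)\big(\int_{1/2}^1\langle f(c(t),\cdot),\dot c(t)\rangle\,\mathrm dt\big)$.

Fix $\theta\in O$ and a unit vector $e$. Take small circles with $c(0)=\theta$ and $c(1/2)=\theta+2re$. The inner integral is $-2r\langle e,f(\theta,\cdot)\rangle+O(r^2)$, so (14) gives

$$W(c,B)=-4r^2\pi_\theta(B)\operatorname{Cov}_{\pi_\theta(\cdot\mid B)}\big(\langle e,f\rangle,\langle e,s\rangle\big)+O(r^3).$$

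This covariance is therefore non-negative for every $e$ and every nonempty block.

*Step 2: proportionality at fixed $\theta$.* Let $(s_1,f_1)$ and $(s_2,f_2)$, with $s_1\ne s_2$, lie in the support of the law of $(s,f)$ under $\pi_\theta$. For small $\eta$, choose sets $B_i$ of positive measure on which $(s,f)$ is within $\eta$ of $(s_i,f_i)$. We can arrange that each $B_i$ is either a single point or has mass no larger than the other. To do so, take an atom when one is available, and otherwise shrink the atomless set.

Let $p_1,p_2$ be their conditional masses in the block $B_1\cup B_2$. Each set contributes either $0$, or $O(p_i\eta^2)$ with $p_i\le2p_1p_2$, through its internal covariance. The covariance in Step 1 is thus

$$p_1p_2\big(\langle e,f_1-f_2\rangle\langle e,s_1-s_2\rangle+O(\eta)\big).$$

It follows that $\langle e,f_1-f_2\rangle\langle e,s_1-s_2\rangle\ge0$ for all $e$. This forces $f_1-f_2=\beta_{12}(s_1-s_2)$ for some $\beta_{12}\ge0$.

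By the rank condition, the support contains three points with $s_1,s_2,s_3$ not collinear. For any such triple,

$$\beta_{12}(s_1-s_2)+\beta_{23}(s_2-s_3)+\beta_{31}(s_3-s_1)=0,$$

so the three coefficients are equal. Every other support point forms a non-collinear triple with two of these three. Hence $f-\beta(\theta)s$ is almost surely constant for some $\beta(\theta)\ge0$. The constant is zero because $f$ and $s$ are centred.

*Step 3: $\beta$ is constant.* For any fixed $\theta_0$,

$$\beta(\theta)=\frac{\pi_{\theta_0}\big(\langle f(\theta,\cdot),s(\theta,\cdot)\rangle\big)}{\pi_{\theta_0}\big(\|s(\theta,\cdot)\|^2\big)},$$

and the denominator is positive on $O$. So $\beta$ is locally Lipschitz. Suppose it is differentiable at some $\theta_0\in O$ with gradient $v\ne0$.

Put $\Psi(\theta)=\mathrm{KL}(\pi_{\theta_0}\|\pi_\theta)$ and $z=\theta-\theta_0$. By (13),

$$\nabla\Psi(\theta)=(\pi_{\theta_0}-\pi_\theta)(s(\theta,\cdot))=\int_0^1\pi_{\theta_0+tz}\big(s(\theta,\cdot)s(\theta_0+tz,\cdot)^\top\big)z\,\mathrm dt=\mathcal I(\theta_0)z+O(\|z\|^2).$$

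For circles starting at $\theta_0$, (15) says $\oint\beta\,\mathrm d\Psi=0$, and hence $\oint(\beta-\beta(\theta_0))\,\mathrm d\Psi=0$.

Let $e_2=v/\|v\|$. The rank condition provides a unit vector $e_1\perp v$ with $e_1^\top\mathcal I(\theta_0)e_1>0$. Along $z(t)=r(1-\cos t)e_1+r\sin t\,e_2$, for $0\le t\le2\pi$,

$$\oint(\beta-\beta(\theta_0))\,\mathrm d\Psi=\int_0^{2\pi}\langle v,z\rangle\langle\mathcal I(\theta_0)z,\dot z\rangle\,\mathrm dt+o(r^3)=\pi r^3\|v\|\,e_1^\top\mathcal I(\theta_0)e_1+o(r^3).$$

This is nonzero for small $r$, a contradiction. By Rademacher's theorem and connectedness, $\beta$ is constant. $\square$

#### A.2.2 The sampler

By Lemma A.2, we may fix $c$ and $B$ with $W=W(c,B)>0$. Translate coordinates so that $c$ has centre $0$, and let $r$ be its radius. Replace $w$ by $\max(w,\sup_Bw)$, so that $w$ is constant on $B$. Write $\|\xi\|_w=\int w\,\mathrm d|\xi|$.

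Let $\delta\in(0,1/4)$ be small, and let $p=\lfloor\delta\tau\rfloor$ be large. Define the $p$-periodic sequences $c_k=c(k/p)$ and

$$a_k=\frac{\delta+\delta^{-3/2}\mathbf 1_{[0,\delta)}(k/p)}p,\qquad b_k=\frac{\delta^{-3/2}\mathbf 1_{[1/2,1/2+\delta)}(k/p)}p\qquad(0\le k<p).$$

Using disjoint bump functions, choose smooth $a\ge\delta/p$ and $b\ge0$ with $a+b\le1$. Take $(a,b)=(a_k,b_k)$ near each $c_k$, and $(a,b)=(\delta/p,0)$ outside a compact set. The sampler is

$$P_\theta=(1-a(\theta)-b(\theta))\,\mathrm{Id}+b(\theta)\,Q^B_\theta+a(\theta)\,\pi_\theta.$$

It is reversible, Lipschitz in total variation, and bounded below by $\pi_\theta/\tau$. By convexity and data processing, it satisfies A2(i) with $\varepsilon=0$.

Let $\tilde P_k=P_{c_k}-a_k\pi_{c_k}$. This is a positive kernel with $\tilde P_kw^j=(1-a_k)w^j$ for all $j\ge0$. Define

$$\bar\nu_{k+1}=\sum_{i\le k}a_i\,\pi_{c_i}\tilde P_{i+1}\cdots\tilde P_k.$$

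These are $p$-periodic probability measures with $\bar\nu_{k+1}=\bar\nu_kP_{c_k}$ and $\bar\nu_k(w^j)\le C_j$. Each is dominated by a multiple of $\sum_{i=0}^{p-1}\pi_{c_i}$, and hence by a multiple of $e^{Cw}\pi_\theta$. So $\mathrm{KL}(\bar\nu_0\|\pi_\theta)$ is locally bounded in $\theta$.

We follow $\bar\nu_k$ through one period, with constants independent of $\delta$ and $p$.

- In the window $k/p\in[0,\delta)$, we have $\|\bar\nu_{k+1}-\rho_1\|_w\le(1-a_k)\|\bar\nu_k-\rho_1\|_w+Ca_k\delta$. At its end, the distance to $\rho_1$ is at most $C(e^{-1/\sqrt\delta}+\delta)$.
- Outside the two windows, each step moves $\bar\nu_k$ by at most $C\delta/p$.
- In the second window, put $b_*=\delta^{-3/2}/p$ and $Q=Q^B_{c(1/2)}$. Replacing $P_{c_k}$ by $(1-b_*)\mathrm{Id}+b_*Q$ causes an error of at most $C\delta^{-1/2}/p$ per step. The replacement does not increase $\|\cdot\|_w$, and its $n$th power is $Q+(1-b_*)^n(\mathrm{Id}-Q)$. The window has $\delta p+O(1)$ steps.

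Thus $\bar\nu_{k+1}$ is within $C\sqrt\delta$ of $\rho_1$ for $k/p\in[\delta,1/2)$, and within $C\sqrt\delta$ of $\rho_2$ for $k/p\in[1/2+\delta,1)$. Put $u_k=\bar\nu_{k+1}(f(c_k,\cdot))$. Then

$$W_p:=-\sum_{k=0}^{p-1}\langle u_k,c_{k+1}-c_k\rangle=W+O(\sqrt\delta)+O(1/p).$$

Also $\|u_k\|\le C\sqrt\delta$ for $k/p\in[\delta,2\delta)$, because $f$ is centred. Fix $\delta$ so small that, for all large $p$,

$$W/2\le W_p\le2W,\qquad\|u_k\|\le\frac W{8\pi r}\quad\text{for }k/p\in[\delta,2\delta).\tag{16}$$

Constants may now depend on $\delta$. In particular $b_k\le Ca_k$ and $\|u_{k+1}-u_k\|\le C/p$.

#### A.2.3 The losses

Let $\chi=2r\sin(\pi/p)$ be the distance between consecutive points $c_k$, and set

$$h=\frac{p\chi^2}{W_p}\asymp\frac1\tau,\qquad y_k=-u_k-\frac{c_{k+1}-c_k}h.$$

Then $\sum_{k=0}^{p-1}\langle y_k,c_{k+1}-c_k\rangle=0$. The sequence given by $v_0=0$ and $v_{k+1}=v_k+\langle y_k,c_{k+1}-c_k\rangle$ is therefore periodic.

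Moreover $\|y_{k+1}-y_k\|\le C\chi$. Summing along the shorter arc gives a constant $M_1>0$, independent of $p$, with

$$\|y_j-y_k\|\le M_1\|c_j-c_k\|,\qquad|v_j-v_k-\langle y_k,c_j-c_k\rangle|\le M_1\|c_j-c_k\|^2.$$

Put $\kappa=4M_1$, $\tilde y_k=y_k+\kappa c_k$ and $\tilde v_k=v_k+\kappa r^2/2$. For $\lambda\ge13M_1$, to be fixed below, define

$$\psi_k(y)=\langle y,c_k\rangle-\tilde v_k+\frac{\|y-\tilde y_k\|^2}{2\lambda}.$$

Let $V$ be the convex conjugate of $\max_k\psi_k$. This maximum is $1/\lambda$-strongly convex, so $V$ is convex with $\lambda$-Lipschitz gradient. Testing the conjugate at $y=\lambda\theta$ gives $V(\theta)\ge\frac\lambda2\|\theta\|^2-C_\lambda(1+\|\theta\|)$. For $c_j\ne c_k$,

$$\psi_k(\tilde y_k)-\psi_j(\tilde y_k)\ge\Big(M_1-\frac{25M_1^2}{2\lambda}\Big)\|c_j-c_k\|^2>0.$$

The maximum thus equals $\psi_k$ near $\tilde y_k$, and so $\nabla V(\theta)=\tilde y_k+\lambda(\theta-c_k)$ near $c_k$.

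*Gradient descent.* Take $\ell=V-\frac\kappa2\|\theta\|^2$, which is bounded below, and put $\lambda'=\lambda-\kappa$ and $\mu=0$. Then

$$c_{k+1}=c_k-h(\nabla\ell(c_k)+u_k).$$

Since $\chi/h\ge W/(4\pi r)$, (16) gives $\|\nabla\ell(c_k)\|\ge W/(8\pi r)$ for $k/p\in[\delta,2\delta)$.

*Heavy ball.* Take the $1$-strongly convex loss $\ell=V+\frac12\|\theta\|^2$, and put $\lambda'=\lambda+1$. Define the momentum $\mu=\mu_1$ by

$$\frac\mu{1-\mu}=\frac{h(\kappa+1)}{4\sin^2(\pi/p)},$$

so that $1-\mu\asymp1/p$. Let $\bar m_k=-(c_k-c_{k-1})/h$. The identity $c_{k+1}-2c_k+c_{k-1}=-4\sin^2(\pi/p)c_k$ gives

$$\bar m_{k+1}=\mu\bar m_k+(1-\mu)(\nabla\ell(c_k)+u_k),\qquad c_{k+1}=c_k-h\bar m_{k+1}.$$

Strong convexity gives $\|\nabla\ell(c_k)\|\ge\|c_k-\arg\min\ell\|$, whose mean square over a period is at least $r^2$.

In both cases $(c_k,\bar\nu_k)$ is a periodic orbit of the mean-field version of (2), and

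$$\frac1p\sum_{k=0}^{p-1}\|\nabla\ell(c_k)\|^2\ge c_*>0,\tag{17}$$

with $c_*$ independent of $p$ and $\lambda$.

#### A.2.4 The particle system stays near the orbit

Let $\eta\le1$ be so small that, within distance $\eta$ of each $c_k$, the weights $a,b$ are constant and $\nabla V$ is affine. Draw the initial particles from $\bar\nu_0$. Draw $\vartheta_0$ uniformly from a small ball around $c_0$, or around $(c_0,\bar m_0)$ for heavy ball. Then A4 holds.

Write $\nu^N_k$ for the empirical measure, $z_k=\theta_k-c_k$ and $\sigma=\inf\{k:\|z_k\|>\eta\}$. For $k<\sigma$,

$$z_{k+1}=z_k+\mu(z_k-z_{k-1})-h(1-\mu)(\lambda'z_k+e_k),\qquad e_k=\nu^N_{k+1}(f(\theta_k,\cdot))-u_k.\tag{18}$$

For heavy ball, $z_{-1}$ means $z_0+h(m_0-\bar m_0)$.

*The error $e_k$.* Fix $k$. Put $\varphi_{k+1}=f(c_k,\cdot)$ and $\varphi_j=\tilde P_j\varphi_{j+1}$ for $j\le k$. Then $\|\varphi_{j+1}\|\le C\varrho_jw$, where $\varrho_j=\prod_{i=j+1}^k(1-a_i)$. Since $P_{c_j}\varphi_{j+1}-\varphi_j$ is constant, telescoping gives

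$$(\nu^N_{k+1}-\bar\nu_{k+1})(\varphi_{k+1})=\sum_{j=0}^k\nu_j^N(P_{\theta_j}-P_{c_j})(\varphi_{j+1})+\Xi_k,$$

$$\Xi_k=(\nu_0^N-\bar\nu_0)(\varphi_0)+\sum_{j=0}^k(\nu^N_{j+1}-\nu^N_jP_{\theta_j})(\varphi_{j+1}).$$

On $\{k<\sigma\}$, (13) and (14) bound the first sum by $C\eta\sum_j(a_j+b_j)\varrho_j$. This is at most $C\eta$, because $b_j\le Ca_j$ and $\sum_ja_j\varrho_j\le1$. Since $f$ is Lipschitz,

$$\|e_k\|\le C_1\eta+\|\Xi_k\|\quad\text{on }\{k<\sigma\},\tag{19}$$

with $C_1$ independent of $p$, $\lambda$ and $\eta$.

On $\{j<\sigma\}$ we have $P_{\theta_j}w^{2n}\le(1-a_j)w^{2n}+a_jC_{2n}$. By induction, $\mathbb E[w(X^i_{j+1})^{2n}\mathbf 1_{j<\sigma}]\le C_{2n}$. Conditionally on its past, each term of $\Xi_k$ is an average of $N$ independent centred vectors. The Marcinkiewicz–Zygmund and Minkowski inequalities, with $\sum_j\varrho_j\le p/\delta$, give

$$\mathbb E\big[\|\Xi_k\|^{2n}\mathbf 1_{k<\sigma}\big]\le C_{n,p}\,N^{-n}\qquad\text{for all }k\ge0,\ n\ge1.\tag{20}$$

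*The gain of (18).* Let $G$ be the $\ell^1$ norm of the impulse response from $(e_k)$ to $(z_k)$. For gradient descent, $G=1/\lambda'$ once $h\lambda'\le1$.

For heavy ball, take $\lambda$ large and then $p$ large. The characteristic roots are $\sqrt\mu\,e^{\pm i\phi}$, with $0<\phi\le\pi/2$ and

$$4\sqrt\mu\,\sin^2(\phi/2)=h(1-\mu)\lambda'-(1-\sqrt\mu)^2\asymp\lambda'/p^2.$$

The impulse response is $-h(1-\mu)\mu^{j/2}\sin((j+1)\phi)/\sin\phi$. Hence $G\le2h/\sin\phi\le C/\sqrt{\lambda'}$.

We can therefore fix $\lambda$, independently of $p$, so that $G(C_1+1)\le1/2$ in both cases. The homogeneous recursion is stable, so we can choose the initial ball small enough that its contribution to $\|z_k\|$ never exceeds $\eta/2$.

Suppose $\|\Xi_k\|\mathbf 1_{k<\sigma}\le\eta$ for all $k<K$. Then (18), (19) and induction give $\|z_k\|\le\eta$ for all $k\le K$. By (20) and a union bound, for every $n$,

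$$\mathbb P(\sigma\le K)\le C_{n,p,\eta}\,K\,N^{-n}.$$

Thus $\mathbb P(\sigma>N^n)\to1$ for every $n$. For $k<\sigma$,

$$\|\nabla\ell(\theta_k)\|^2\ge\tfrac12\|\nabla\ell(c_k)\|^2-(\lambda'\eta)^2.$$

Any $K\ge\tau\ge p$ contains at least $K/(2p)$ full periods. We may also require $(\lambda'\eta)^2\le c_*/8$ when choosing $\eta$. Then (17) shows that the left side of (5) is at least $c_*/8$. $\square$

### A.3 Proof of Theorem 3

Suppose (a) holds with $\beta>0$. Theorem 1 gives (b) with $\gamma_0=M+\beta L_s$. If (a) holds with $\beta=0$, take $\gamma_0=M+L_s$. For each sampler, apply Theorem 1 with some $\beta'\in(0,1]$ satisfying $16\tau\beta'[s]^2\le\gamma$. In both cases, Proposition 1 also gives $\inf_\tau h_\star(\tau,M)>0$.

Statements (c) and (d) are special cases of (b).

Suppose (a) fails. Apply Theorem 2 with $O=\mathbb R^d$, and take $M\ge C$. By Proposition 1, both optimisers in that theorem satisfy A3 for large $\tau$, with $\gamma\ge1/(2h)\ge\tau/(2C)$. This exceeds any given $\gamma_0$, while (5) rules out convergence. So (c) and (d) fail, and $h_\star(\tau,M)\le C/\tau$.

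For the matching lower bound, apply Theorem 1 with $\beta=1$. Gradient descent converges whenever

$$\frac1{2h}\ge\max\big\{M+L_s,\ M+L_f,\ 16\tau[f-s]^2\big\}.$$

Hence $h_\star(\tau,M)\ge c/\tau$ for a constant $c>0$. $\square$

## B Verification of the optimiser assumption

We prove Proposition 1. Write $\Delta=\theta^+-\theta$.

**Gradient descent.** Take $S=0$. Then $-\langle g,\Delta\rangle=\frac1{2h}\|\Delta\|^2+\frac h2\|g\|^2$, which is (3). The map $T_{\mathbf x}$ has a $(1-hL_F)^{-1}$-Lipschitz inverse, and $-d\log(1-hL_F)\le2dhL_F$.

**Volume for heavy ball and Adam.** At fixed $\theta$, the auxiliary variables are first updated by an affine map with determinant $\mu_1^d$ or $(\mu_1\mu_2)^d$. At fixed auxiliary variables, $\theta$ is then translated. Fubini's theorem gives A3(ii) with the stated $\Lambda$.

**Dissipation for heavy ball.** In each coordinate,

$$2(1-\mu_1)\,gm^+=(m^+)^2-\mu_1^2m^2+(1-\mu_1)^2g^2.\tag{21}$$

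This gives (3), with equality, for $S(m)=h\mu_1^2\|m\|^2/(2(1-\mu_1))$.

**Dissipation for Adam.** Work in one coordinate, with $a=1/(\sqrt v+\zeta)$ and $a^+=1/(\sqrt{v^+}+\zeta)$. Since $v^+\ge\mu_2v$, we have $a^+\le a/\sqrt{\mu_2}$. Also $a^+(m^+)^2\ge\zeta\Delta^2/h^2$.

Put $S_1=h\varkappa\,am^2/(2(1-\mu_1))$, a discrete version of the kinetic energy of Barakat and Bianchi (2021). Multiplying (21) by $ha^+/(2(1-\mu_1))$ gives

$$-g\Delta\ge S_1^+-S_1+\gamma\Delta^2+\tfrac{h(1-\mu_1)}2\,a^+g^2.\tag{22}$$

Let $\psi(v)=v/(\sqrt v+\zeta)$, which is increasing, and let $c=\mu_2^{-1/2}-1$. From

$$\psi(v)\ge\sqrt{\mu_2}\,a^+v=\mu_2^{-1/2}a^+\big(v^+-(1-\mu_2)g^2\big)$$

we obtain $\psi(v^+)-\psi(v)\le c\,a^+(2g^2-v^+)$. Moreover $a^+(g^2+v^+)\ge\psi(g^2+v^+)\ge\psi(g^2)$. Therefore

$$3a^+g^2\ge\frac{\psi(v^+)-\psi(v)}c+\frac{g^2}{|g|+\zeta}.$$

Insert this in (22) and sum over coordinates, using $\sum_jg_j^2/(|g_j|+\zeta)\ge\omega(g)/\zeta$. This proves (3) with

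$$S(m,v)=\sum_{j=1}^d\left(\frac{h\varkappa}{2(1-\mu_1)}\,\frac{m_j^2}{\sqrt{v_j}+\zeta}+\frac{h(1-\mu_1)}{6c}\,\psi(v_j)\right).$$

For $t>0$, integrating $e^{-tS}$ over $m_j$ leaves a factor proportional to $(\sqrt{v_j}+\zeta)^{1/2}$. Since $\psi(v)\sim\sqrt v$ as $v\to\infty$, the remaining integral is finite. $\square$
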